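# A Short Proof of the Freund–Jarre Hardness Theorem for the Sum-of-Ratios Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund and Jarre showed that every knapsack problem with $d$ items can be recast as the minimization of $h+f/g$ over the interval $[1,2^d]$. Here $g$ and $h$ are linear, and $f$ is a convex, piecewise linear function that can be evaluated in polynomial time from the knapsack data. We give a simpler proof of this theorem. We define $f$ as a maximum of V-shaped functions, one for each subset of the items, so that convexity needs no verification. The remaining assertions follow from the sign of a single quadratic, without differentiating the objective function. The minimizers are exactly the indices of the optimal subsets.

**Key words:** Fractional programming, Sum of ratios, Upper envelope, $\mathcal{NP}$-completeness, Knapsack problem

## 1. Introduction

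The quotient of a nonnegative convex function and a positive concave function is quasi-convex, and much of fractional programming rests on this fact; see Schaible (1995) for a survey. Quasi-convexity can be lost when a second term is added, even a linear one. In this note, we are concerned with the resulting problem

$$
\text{minimize}\quad h(x)+\frac{f(x)}{g(x)}\qquad\text{subject to}\quad x\in\mathcal S, \tag{1}
$$

under the following hypothesis.

ASSUMPTION 1. *The set $\mathcal S\subset\mathbb R^n$ is convex and compact. On $\mathcal S$, the function $h$ is convex, $f$ is convex and nonnegative, and $g$ is concave and positive.*

Two kinds of hardness results are known for such problems. In the first kind, the coefficients are listed explicitly and the number of variables grows. Pardalos and Vavasis (1991) proved that quadratic programming with one negative eigenvalue is $\mathcal{NP}$-hard, and Chen and Xia (2026) obtained the same conclusion over the standard simplex. For ratios, Matsui (1996) proved that minimizing $x_1-1/x_2$ subject to linear inequalities is $\mathcal{NP}$-hard. We do not use these results.

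In the second kind, there is only one variable, and $f$ is given by a polynomial-time evaluation procedure. This is the setting of Theorem 2 of Freund and Jarre (2001), whose proof is the only one known to us. They number the subsets of a knapsack problem, take $g(x)=x$ and $h(x)=-x$, and let $f$ interpolate perturbed values of $x^2$ at the integers. Two verifications are then required. First, the interpolant must be shown to be convex. Second, minima between the integers must be ruled out, which they do by computing and estimating the second derivative of the objective function on each unit interval.

Our purpose is to prove the same theorem without these two computations. From Freund and Jarre, we keep the numbering of the subsets, the idea of attaching a small score to each number, and the choice of $\mathcal S$, $g$, and $h$. We replace their interpolant by an upper envelope, which is convex by definition. The envelope is built from the tangents $2kx-k^2=x^2-(x-k)^2$ of the parabola, a device that is classical in the theory of Voronoi diagrams (Edelsbrunner and Seidel, 1986). We tilt each tangent by the score of its subset and bend it at the point $k$. One formula for the objective function then locates the minimizers and also shows how to evaluate $f$.

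In Section 2, we state and prove the theorem and record some consequences. Section 3 contains brief conclusions.

## 2. The case of one fraction and one variable

### 2.1. $\mathcal{NP}$-COMPLETENESS

The reduction starts from the following problem, whose decision version is $\mathcal{NP}$-complete (Garey and Johnson, 1979).

**Knapsack problem:**
The data are positive rational numbers $w_1,\dots,w_d$ (weights), $\overline w$ (capacity), and $c_1,\dots,c_d$ (costs), written in binary. A set $J\subset\{1,\dots,d\}$ is *feasible* if $\sum_{i\in J}w_i\leqslant\overline w$. The task is to find a feasible set for which $\sum_{i\in J}c_i$ is largest.

We put $N:=2^d$ and $\overline c:=\sum_{i=1}^d c_i$. For $k=1,\dots,N$, we denote by $I_k$ the subset of $\{1,\dots,d\}$ whose incidence vector is the $d$-digit binary expansion of $k-1$.

THEOREM 2 (Freund and Jarre, 2001). *Given a knapsack problem with $d$ items, let $\mathcal S=[1,2^d]$, $g(x)=x$, and $h(x)=-x$. There is a positive, convex, piecewise linear function $f$ on $\mathcal S$ with the following properties.*

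(a) *The minimizers of problem* (1) *are exactly the integers $k$ for which $I_k$ solves the knapsack problem.*

(b) *At every rational $x\in\mathcal S$, the values and one-sided derivatives of $f$, $g$, and $h$ are rational numbers of polynomial size. A single algorithm computes them in polynomial time from $x$ and the knapsack data.*

REMARK 3. As in the original theorem, size means coding length, and $f$ is specified by the knapsack data rather than by a list of its exponentially many pieces. In (b), 'polynomial' refers to the combined coding length of the data and of $x$. Part (a) says that a solution of either problem is converted into a solution of the other by reading or writing $d$ binary digits.

*Proof of Theorem 2.* For $k=1,\dots,N$, define the score

$$
a_k:=\begin{cases}\dfrac{1}{6N\overline c}\displaystyle\sum_{i\notin I_k}c_i&\text{if $I_k$ is feasible},\\[3mm] \dfrac1{3N}&\text{otherwise}.\end{cases} \tag{2}
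$$

Then $0\leqslant a_k\leqslant 1/(3N)$. The empty set is feasible, and feasible sets score at most $1/(6N)$. Hence $I_k$ solves the knapsack problem if, and only if, $a_k$ is the smallest score.

We set

$$
f:=\max_{1\leqslant k\leqslant N}f_k,\qquad\text{where}\quad f_k(x):=(2k+a_k)\,x-k^2+\tfrac23\,|x-k|. \tag{3}
$$

Each $f_k$ is convex and piecewise linear, and therefore so is $f$. The objective function of (1) is $\varphi=\max_k\varphi_k$, where

$$
\varphi_k(x):=\frac{f_k(x)}{x}-x=a_k+\frac{|x-k|}{x}\Bigl(\tfrac23-|x-k|\Bigr). \tag{4}
$$

For $1\leqslant x\leqslant N$, we read off from (4) that

$$
\varphi_k(x)\geqslant a_k\geqslant 0\qquad\text{if}\quad |x-k|\leqslant\tfrac12, \tag{5}
$$

$$
\varphi_k(x)\leqslant a_k-\frac1{3N}\leqslant 0\qquad\text{if}\quad |x-k|\geqslant 1. \tag{6}
$$

The first inequality in (5) is strict unless $x=k$.

Let $x\in\mathcal S$, and let $k$ be an integer nearest to $x$. By (5), we have $\varphi(x)\geqslant\varphi_k(x)\geqslant0$, and so $f(x)=x(\varphi(x)+x)>0$. By (6), all indices at distance at least $1$ from $x$ can be omitted from the maximum. In particular, at an integer only its own term remains. Thus

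$$
\varphi(x)\geqslant a_k=\varphi(k),\qquad\text{with equality only for } x=k. \tag{7}
$$

The minimizers of $\varphi$ are therefore the integers with the smallest score, which proves (a).

The same omission gives $f=\max\{f_j,f_{j+1}\}$ on each interval $[j,j+1]$ with $j=1,\dots,N-1$. There, $f_j$ and $f_{j+1}$ are affine, and (2) and (3) yield their coefficients in polynomial time and with polynomial size. Comparing these two affine functions gives the value and the one-sided derivatives of $f$. Since (b) is obvious for $g$ and $h$, the proof is complete. □

### 2.2. FURTHER PROPERTIES OF THE INSTANCES

The following observations are not needed for Theorem 2.

REMARK 4. Let $c^*$ be the optimal value of the knapsack problem. By (2) and (7),

$$
\min_{x\in\mathcal S}\varphi(x)=\frac{\overline c-c^*}{6N\overline c}.
$$

Consequently, given the knapsack data and a rational number $\lambda$, it is $\mathcal{NP}$-hard to decide whether this minimum is at most $\lambda$. The question also belongs to $\mathcal{NP}$, because an integer $k$ with $a_k\leqslant\lambda$ serves as a certificate.

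If the costs are integers, then all scores are integer multiples of $1/(6N\overline c)$. In that case, (7) shows that any $x\in\mathcal S$ with $\varphi(x)<\min\varphi+1/(6N\overline c)$ rounds to the index of an optimal subset.

REMARK 5. Freund and Jarre (2001) base their algorithm on the function

$$
q(r):=\min\Bigl\{\,h(x)+\frac{f(x)}{r}\;\Big|\;x\in\mathcal S,\ g(x)\geqslant r\Bigr\},
$$

and they observe that $q$ equals the objective function on their instances. This remains true on ours. On $[j,j+1]$, the slopes of $f_j$ and $f_{j+1}$ are at least $2j+\frac23\geqslant j+1$. For $r\in\mathcal S$, the function $-x+f(x)/r$ is therefore nondecreasing on $[r,N]$, and so $q(r)=\varphi(r)$.

## 3. Conclusions

We proved the theorem of Freund and Jarre with the same interval, denominator, and linear term, but with a different numerator. Writing the numerator as the maximum (3) makes it convex from the outset. The rest of the argument uses only that $\delta(\frac23-\delta)$ is positive for $0<\delta\leqslant\frac12$ and at most $-\frac13$ for $\delta\geqslant1$. The first fact places the minimizers at the integers. The second makes the maximum local, which fixes its values at the integers and allows it to be evaluated in polynomial time.
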